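# Online Convex Optimization for Noisy Cumulative Constraints in Changing Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

In online resource allocation, spare capacity in one round rarely repairs an overload in another. The relevant measure is then the clipped violation $\sum_t[g_t(\theta_t)]_+$. We bound it when the convex constraints $g_t$ are chosen by an adversary and the learner sees only one noisy value and one noisy subgradient at the point played. The learner cannot even tell which rounds were violated.

The comparator may have path length $V$ and may be infeasible in $M$ rounds. Let $W$ be the total amount by which the constraints are *loosened* over time. Our algorithm has the optimal dynamic regret $O(\sqrt{T(1+V)})$ and clipped violation
$$\tilde O\big(\sqrt T+M+(V+W)^{1/3}T^{2/3}\big).$$
It needs neither Slater's condition nor knowledge of $W$, and its bounds are dimension-free. We prove that this is the minimax rate, up to logarithms, for all $V$, $M$ and $W$. In particular, arbitrary tightening of the constraints is free, even when they change too fast to be estimated. The main tool is a variable forgetting factor applied to past tangent planes.

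## 1 Introduction

### 1.1 Motivation

Chapter 5 of Yuan's thesis [1], based in part on [2], makes two demands on constrained Online Convex Optimization (OCO). Violations should not cancel across rounds. The comparator should also be allowed to move and to be infeasible occasionally, since the benchmark is otherwise too weak for a changing environment. The thesis meets both demands when the constraints are observed exactly. It leaves open how to treat clipped violation for the stochastic constraints of Yu, Neely and Wei [3], even when their distribution is fixed.

The obstacle is that clipping does not commute with expectation. If $y$ is a noisy reading of $g(\theta)$, then $\mathbb E[y]_+$ can be of order one at a feasible point. One could try to estimate $g_t$ before clipping it, but an adversary can change $g_t$ faster than it can be learned.

We solve the noisy problem against the benchmark of the thesis, without estimating $g_t$. The main results are as follows.

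1. A forgetting rule turns the noisy observations into affine penalties. Along any trajectory, their sum dominates the clipped violation, up to a square-root term and a term for loosening. At a feasible point their sum is small (Lemma 1).
2. Gradient descent on these penalties has optimal dynamic regret however the constraints change. Its violation adapts to unknown switches, drift and corruption (Theorem 1). For strongly convex losses the static regret is logarithmic (Theorem 2).
3. Each of the terms $\sqrt T$, $M$, $V^{1/3}T^{2/3}$ and $W^{1/3}T^{2/3}$ is necessary on its own, up to logarithms (Theorem 3).

The question left open in [1] is the case $V=M=W=0$.

### 1.2 Organization and Notation

Section 2 reviews earlier work and Section 3 states the problem. Section 4 constructs the penalties, Section 5 analyzes the algorithm, and Section 6 gives the lower bound. Section 7 compares the results with those of the thesis.

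We write $[a]_+=\max\{a,0\}$, $\|\cdot\|$ for the Euclidean norm and $\Pi_{\mathcal B}$ for projection onto $\mathcal B$. An interval is a set of consecutive rounds. The notation $\tilde O$ hides logarithmic factors.

## 2 Related Work

**Exact feedback.** Long-term constraints go back to Mahdavi, Jin and Yang [4], who bound the signed sum $\sum_t g(\theta_t)$. Yuan and Lamperski [2] bound the clipped sum by $O(T^{3/4})$ at regret $O(\sqrt T)$. For adversarial constraints, Sinha and Vaze [5] obtain $\tilde O(\sqrt T)$, and $O(T^{1/3})$ is possible in the plane [6]. Fixed comparators with a violation budget are treated in [7]. These clipped bounds use the exact sign of $g_t(\theta_t)$.

**Noisy feedback.** For i.i.d. constraints, [3] proves $O(\sqrt T)$ regret and signed violation under Slater's condition. Yu, Lee and Lee [8] remove that condition at the price of a logarithm. Hutchinson, Chen and Alizadeh [9] obtain zero violation for a fixed *linear* constraint, given a strictly feasible point. Their regret is $\tilde O(\sqrt T)$ times the dimension. Noisy constraint values are also the subject of a recent preprint of Aggarwal [10]. We know of no earlier dimension-free optimal rate for the clipped violation of noisy constraints that change over time.

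**Borrowed techniques.** Aggregating tangent planes comes from bundle methods [11]. Our doubling multipliers are a discrete form of the exponential Lyapunov function of [5]. Dyadic intervals are standard for adaptive regret [12], and $W$ is a one-sided version of the variation budget of [13]. One lower bound uses moment matching as in [14]. The new ingredient is Lemma 1.

## 3 Problem Formulation

Let $T\ge2$, and let $\mathcal B$ be a compact convex set of diameter at most 1 in a Euclidean space of any dimension. In round $t$ the learner picks $\theta_t\in\mathcal B$. The adversary, who sees $\theta_t$ and the whole past, picks a convex 1-Lipschitz loss $f_t$ and convex constraints $g_{t,1},\dots,g_{t,m}:\mathcal B\to[-1,1]$.

The learner receives a subgradient $\nabla f_t(\theta_t)$ of norm at most 1. For each $i$ it also receives a pair $(y_{t,i},d_{t,i})$ with
$$|y_{t,i}|\le1,\quad\|d_{t,i}\|\le1,\quad \mathbb E_t\,y_{t,i}=g_{t,i}(\theta_t),\quad \mathbb E_t\,d_{t,i}\in\partial g_{t,i}(\theta_t).$$
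Here $\mathbb E_t$ conditions on the past, on $\theta_t$ and on the current constraints. Other scales reduce to this one by normalization.

For $V,M\in[0,T]$, let $\mathcal Z(V,M)$ consist of the sequences $z=(z_1,\dots,z_T)$ in $\mathcal B$ with
$$\sum_{t=2}^T\|z_t-z_{t-1}\|\le V,\qquad\sum_{t=1}^T[g_{t,i}(z_t)]_+\le M\quad\text{for all }i.$$
With $M=T-K$, this contains the comparators of [1, Section 5.5], which are feasible in $K$ rounds. The dynamic regret and the clipped violation on an interval $I$ are
$$\mathcal R_d(z)=\sum_{t=1}^T\big(f_t(\theta_t)-f_t(z_t)\big),\qquad \mathcal C_i(I)=\sum_{t\in I}[g_{t,i}(\theta_t)]_+ .$$
We write $\mathcal C_i$ when $I$ is the whole horizon.

Constraint $i$ is *tightening* if $g_{t,i}\le g_{t+1,i}$ pointwise for all $t$. Its departure from this property on $I$ is
$$\Delta_i(I)=\min\Big\{\sum_{t\in I}\varepsilon_t:\ \varepsilon_t\ge0,\ \ g_{k,i}\le g_{t,i}+\varepsilon_k+\varepsilon_t\text{ on }\mathcal B\text{ for all }k<t\text{ in }I\Big\}.$$
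Restricting the $\varepsilon_t$ shows that the values of $\Delta_i$ on disjoint subintervals of $I$ sum to at most $\Delta_i(I)$. The *total loosening* of constraint $i$ is
$$\sum_{t<T}\ \sup_{x\in\mathcal B}\,[g_{t,i}(x)-g_{t+1,i}(x)]_+ .$$
Both quantities vanish for a tightening constraint. Such a constraint can still change by a constant in every round, as $g_t(x)=\max_{k\le t}x_k$ does on a ball in $\mathbb R^T$.

Fix $\delta\in(0,1)$ and put
$$\beta=\ln(6mT^3/\delta),\qquad c=\sqrt{8\beta}.$$
Then $c\ge5$ and $\beta\ge3+\ln T$.

## 4 From Forgetting Factors to a Penalty

This section concerns one constraint, so we drop the index $i$. Define the observed tangent plane, its mean and its noise:
$$\ell_t(x)=y_t+d_t^\top(x-\theta_t),\qquad\bar\ell_t=\mathbb E_t\ell_t,\qquad\nu_t=\ell_t-\bar\ell_t .$$
We have $\bar\ell_t\le g_t$ on $\mathcal B$, with equality at $\theta_t$.

The construction rests on an elementary fact. If $\mu\le g$ and $\mu\le0$, then $g-\mu\ge[g]_+$, and $g-\mu$ is linear in the unknown number $g$. An average of old tangent planes supplies such a $\mu$. We subtract it by *forgetting* planes that were added earlier, so the subtraction telescopes at the comparator. If the average is not clearly negative, we forget nothing and the average becomes more accurate.

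**Algorithm 1 (one run of at most $n\le T$ rounds, starting in round $r$).**

Set $\rho=c\sqrt n$. Initialize an affine function $A_r\equiv-\rho$, a mass $N_r=\rho$ and a center $a_r=\theta_r$. In each round $t$ of the run:

1. If $A_t(\theta_t)\le-2c\sqrt{N_t}$, set $\alpha_t=1/N_t$ (a *forgetting* round). Otherwise set $\alpha_t=0$ (a *growing* round).
2. Update
$$A_{t+1}=(1-\alpha_t)A_t+\ell_t,\quad N_{t+1}=(1-\alpha_t)N_t+1,\quad a_{t+1}=(1-\alpha_t)a_t+\alpha_t\theta_t .$$
3. Output $p_t=P_{t+1}-P_t$, where $P_t(x)=A_t(x)-\rho\|x-a_t\|^2$.

The mass stays fixed in a forgetting round and increases by one in a growing round. The quadratic term protects against an adversary who steers $\theta_t$ toward the noise stored in $A_t$.

Let $X_t=\nabla\nu_t^\top(\theta_t-a_{t+1})$. Call a run *regular* if every subinterval $I$ of it satisfies
$$\Big\|\sum_{t\in I}\nabla\nu_t\Big\|\le c\sqrt{|I|},\qquad\sup_{x\in\mathcal B}\Big|\sum_{t\in I}\nu_t(x)\Big|\le2c\sqrt{|I|},\qquad\Big|\sum_{t\in I}X_t\Big|\le c\sqrt{|I|}.\tag{1}$$

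**Lemma 1.** *Each $p_t$ is affine, with $\|\nabla p_t\|\le4$ and $|p_t(\theta_t)|\le5$. If $I=[r,s]$ is an initial part of a regular run, then*
$$\sum_{t\in I}p_t(\theta_t)\ \ge\ \mathcal C(I)-12\rho-\beta\Delta(I).\tag{2}$$
*Moreover, every sequence $(z_t)_{t\in I}$ in $\mathcal B$ with path length $V_I$ satisfies*
$$\sum_{t\in I}p_t(z_t)\ \le\ 4\rho+\sum_{t\in I}[g_t(z_t)]_++3cnV_I .\tag{3}$$

*Proof.* Put $w_{t,k}=\prod_{q=k+1}^{t-1}(1-\alpha_q)$. Unrolling the updates gives
$$A_t=-\rho w_{t,r-1}+\sum_{k=r}^{t-1}w_{t,k}\ell_k,\qquad N_t=\rho w_{t,r-1}+\sum_{k=r}^{t-1}w_{t,k}.$$
Hence $\|\nabla A_t\|\le\min\{N_t,n\}$ and $|A_t|\le2N_t$ on $\mathcal B$. The quadratic parts of $P_{t+1}$ and $P_t$ cancel. With $v_t=\theta_t-a_t$,
$$\nabla p_t=d_t-\alpha_t\nabla A_t+2\rho\alpha_tv_t,\qquad p_t(\theta_t)=y_t-\alpha_tA_t(\theta_t)+\rho\alpha_t(2-\alpha_t)\|v_t\|^2.\tag{4}$$
Since $\alpha_t\le1/N_t\le1/\rho$, the first claim follows.

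*The stored noise.* Let $E_t=\sum_{k=r}^{t-1}w_{t,k}\nu_k$ and $\bar A_t=A_t-E_t$. For $t>r$, the weights $w_{t,k}$ are nondecreasing in $k$ and end at 1. So $E_t$ is a convex combination of the suffix sums $\sum_{q=k}^{t-1}\nu_q$. Its coefficients $\pi_k$ satisfy
$$\sum_k\pi_k(t-k)=\sum_{k=r}^{t-1}w_{t,k}\le\min\{N_t,n\}.$$
By (1) and the concavity of the square root,
$$\|\nabla E_t\|\le c\sqrt{N_t},\qquad\sup_{\mathcal B}|E_t|\le2c\sqrt{\min\{N_t,n\}}\le2\rho.\tag{5}$$

*A decomposition.* Since $E_{t+1}=(1-\alpha_t)E_t+\nu_t$ and $a_{t+1}=a_t+\alpha_tv_t$,
$$E_{t+1}(a_{t+1})-E_t(a_t)=\nu_t(a_{t+1})-\alpha_tE_t(\theta_t)+\alpha_t(2-\alpha_t)\nabla E_t^\top v_t .$$
Substituting this in (4) gives
$$\begin{aligned}p_t(\theta_t)={}&\big[g_t(\theta_t)-\alpha_t\bar A_t(\theta_t)\big]+\big[E_{t+1}(a_{t+1})-E_t(a_t)\big]+X_t\\&+\alpha_t(2-\alpha_t)\big[\rho\|v_t\|^2-\nabla E_t^\top v_t\big].\end{aligned}\tag{6}$$
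The second term telescopes to at least $-2\rho$, because $E_r=0$. The third sums to at least $-\rho$. By completing the square and using (5), the fourth is at least
$$-\frac{2\alpha_t\|\nabla E_t\|^2}{4\rho}\ge-\frac{c^2}{2\rho},$$
so it sums to at least $-\rho/2$.

*The first term of (6).* Let $\mu_t=\bar A_t(\theta_t)/N_t$ and $e_t=[\mu_t-g_t(\theta_t)]_+$.

In a forgetting round, (5) gives $\mu_t\le0$. The first term equals $g_t(\theta_t)-\mu_t$, which is at least $g_t(\theta_t)$ and also at least $-e_t$. It is therefore at least $[g_t(\theta_t)]_+-e_t$.

In a growing round, (5) gives $\mu_t\ge-4c/\sqrt{N_t}$. The first term equals $g_t(\theta_t)\ge\mu_t-e_t$, so it is at least $[g_t(\theta_t)]_+-4c/\sqrt{N_t}-e_t$. The $j$th growing round has $N_t\ge j$. The terms $4c/\sqrt{N_t}$ thus sum to at most $8\rho$.

It remains to bound $\sum_te_t$. Let $(\varepsilon_t)$ attain $\Delta(I)$. The number $\mu_t$ is a weighted average of $-1\le g_t(\theta_t)$ and of the numbers $\bar\ell_k(\theta_t)\le g_t(\theta_t)+\varepsilon_k+\varepsilon_t$. Therefore
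$$e_t\le\varepsilon_t+\sum_{k=r}^{t-1}\frac{w_{t,k}}{N_t}\varepsilon_k .$$
Fix $k$. In forgetting rounds $w_{t,k}/N_t=w_{t,k}-w_{t+1,k}$, and these terms sum to at most 1. The growing rounds contribute at most $\sum_{j\le n}1/j\le1+\ln T$. So $\sum_te_t\le(3+\ln T)\Delta(I)\le\beta\Delta(I)$, which proves (2).

*The comparator.* Summation by parts gives
$$\sum_{t\in I}p_t(z_t)=P_{s+1}(z_s)-P_r(z_r)+\sum_{t=r}^{s-1}\big(P_{t+1}(z_t)-P_{t+1}(z_{t+1})\big).$$
We have $-P_r(z_r)\le2\rho$, and each $P_t$ is $(n+2\rho)$-Lipschitz on $\mathcal B$. Also $\bar\ell_k(z_s)\le[g_k(z_k)]_++V_I$. Together with (5), this gives
$$P_{s+1}(z_s)\le2\rho+\sum_{k\in I}[g_k(z_k)]_++nV_I .$$
Since $2n+2\rho\le3cn$, (3) follows. ∎

Inequality (3) makes no assumption on how the constraints change. This is why the regret bound below does not depend on the loosening.

## 5 Algorithm

### 5.1 Convex Case

Let $L$ be the largest power of two not exceeding $\min\{T,(T/V)^{2/3}\}$, where $T/0=\infty$. Set
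$$J=1+\log_2L,\qquad H=1+mJ(M+4cLV),\qquad\lambda_0=\frac1{H+22cmJT}.$$
A *dyadic interval* is a set $\{(k-1)2^j+1,\dots,k2^j\}\subseteq\{1,\dots,T\}$ with $2^j\le L$. There is one *module* for each constraint and each dyadic interval $I$. It executes successive runs of Algorithm 1 inside $I$, with $n=|I|$ and $\rho=\rho_I=c\sqrt{|I|}$. The *score* $Z$ of a run is the sum of its values $p_t(\theta_t)$ so far.

**Algorithm 2.**

Choose any $\theta_1\in\mathcal B$ and set $U=1$. Each module starts with weight $\lambda=\lambda_0$ in the first round of its interval and stops after the last. In round $t$:

1. Play $\theta_t$, and obtain a penalty $p_t$ from each active module.
2. Let $\psi_t=\sum\lambda\nabla p_t$, summed over the active modules, and let $h_t=\nabla f_t(\theta_t)+\psi_t$. Update
$$\theta_{t+1}=\Pi_{\mathcal B}(\theta_t-\eta_th_t),\qquad\eta_t=\sqrt{(1+V)/S_t},\qquad S_t=1+\sum_{k\le t}\|h_k\|^2 .$$
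3. Examine the active modules one at a time.
   - If $Z\ge53\rho$, the run *succeeds*. Set $U\leftarrow U+\lambda\rho$ and then $\lambda\leftarrow\min\{2\lambda,U/H\}$. A fresh run starts in the next round of the interval, if there is one.
   - If $Z<-14\rho$, retire the module permanently.

At most $mJ$ modules are active at a time. A round therefore costs $O(m\log T)$ vector operations and one projection onto $\mathcal B$.

**Theorem 1.** *With probability at least $1-\delta$, Algorithm 2 has the following two properties. First,*
$$\mathcal R_d(z)\le2\sqrt{(1+V)(T+1)}+2\qquad\text{for all }z\in\mathcal Z(V,M).$$
*Second, if $\mathcal Z(V,M)$ is nonempty, then for every $i$ and every family $\mathcal P$ of disjoint intervals,*
$$\sum_{I\in\mathcal P}\mathcal C_i(I)\le C\beta^3\Big(\sum_{I\in\mathcal P}\big(\sqrt{|I|}+\Delta_i(I)\big)+m\big(M+V^{1/3}T^{2/3}\big)\Big),\tag{7}$$
*where $C$ is an absolute constant.*

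The family $\mathcal P$ may be chosen in hindsight. One execution thus covers several kinds of environment.

**Corollary 1.** *Whenever (7) holds, $\mathcal C_i=\tilde O\big(\Gamma+m(M+V^{1/3}T^{2/3})\big)$, where one may take:*

1. *$\Gamma=\sqrt T$, if constraint $i$ is fixed or tightening;*
2. *$\Gamma=\sqrt{ST}$, if it is tightening on each of $S$ intervals that partition the horizon;*
3. *$\Gamma=\sqrt T+F$, if it is tightening after $F$ rounds are deleted;*
4. *$\Gamma=\sqrt T+W^{1/3}T^{2/3}$, if its total loosening is at most $W\le T$.*

*Proof.* For the first two cases use the given partition and Cauchy–Schwarz. For the third, take $\varepsilon_t=2$ on the deleted rounds and $\varepsilon_t=0$ elsewhere. For the fourth, an interval with total loosening $W_I$ has $\Delta_i(I)\le|I|W_I/2$. Intervals of length $n=\min\{T,\lceil(T/W)^{2/3}\rceil\}$ make the sum on the right of (7) at most $2T/\sqrt n+nW/2$. ∎

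The proof of the theorem needs one probabilistic fact, which is proved in the Appendix.

**Lemma 2.** *With probability at least $1-\delta$, all runs of Algorithm 2 are regular.*

**Proof of Theorem 1.** Assume that all runs are regular, and let $z\in\mathcal Z(V,M)$. From now on, $U$ denotes its final value and $Z$ the final score of a run. Put
$$\bar\lambda=U/H,\qquad\Sigma=\sum_{\text{runs}}\lambda\rho,\qquad R_0=2\sqrt{(1+V)(T+1)}.$$
Every weight is at most $\bar\lambda$, and the weight of a module never decreases. A score changes by at most $5\le\rho$ per round, so every run has $-15\rho\le Z\le54\rho$.

*Step 1: gradient descent.* Nonexpansiveness of the projection gives
$$h_t^\top(\theta_t-z_t)\le\frac{\|\theta_t-z_t\|^2-\|\theta_{t+1}-z_t\|^2}{2\eta_t}+\frac{\eta_t}2\|h_t\|^2 .\tag{8}$$
Set $z_{T+1}=z_T$ and use $\|\theta_{t+1}-z_t\|^2\ge\|\theta_{t+1}-z_{t+1}\|^2-2\|z_{t+1}-z_t\|$. Since $\eta_t$ is nonincreasing,
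$$\sum_th_t^\top(\theta_t-z_t)\le\frac{1+2V}{2\eta_T}+\sum_t\frac{\eta_t}2\|h_t\|^2\le2\sqrt{(1+V)S_T}.$$

Let $\Lambda_t$ be the total active weight and $Y=(\sum_t\Lambda_t^2)^{1/2}$. The triangle inequality gives $\sqrt{S_T}\le\sqrt{T+1}+4Y$.

Cut the horizon into consecutive blocks $B$ of length $L$, the last possibly shorter. Put $Y_B=(\sum_{t\in B}\Lambda_t^2)^{1/2}$. Each run lies in one block, so the triangle inequality also gives $\sum_BY_B\le\Sigma/c$. Moreover, $Y_B\le\sqrt L\,mJ\bar\lambda$. Hence
$$Y\le\Sigma/c,\qquad2\sqrt V\,Y\le2\sqrt{V\big(\max_BY_B\big)\Sigma/c}\le\Sigma/c+V\sqrt L\,mJ\bar\lambda .$$
Using $\sqrt{1+V}\le1+\sqrt V$ and $12/c\le3$, we obtain
$$\sum_th_t^\top(\theta_t-z_t)\le R_0+3\Sigma+4V\sqrt L\,mJ\bar\lambda.\tag{9}$$

*Step 2: regret.* The losses are convex and the penalties are affine. The left side of (9) is therefore at least
$$\mathcal R_d(z)+\sum_{\text{runs}}\lambda\Big(Z-\sum_{t\in\text{run}}p_t(z_t)\Big).$$
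Runs with the same constraint and the same $n$ are disjoint. Applying (3) to every run gives
$$\mathcal R_d(z)+\sum_{\text{runs}}\lambda(Z-7\rho)\le R_0+mJ\bar\lambda\big(M+3cLV+4V\sqrt L\big)\le R_0+U.\tag{10}$$

The successful runs have $\sum\lambda\rho=U-1$, and they contribute at least $46(U-1)$ to the left side. Only the last run of a module can be unsuccessful. Such a run contributes at least $-22\lambda\rho$. Its weight is either $\lambda_0$ or at most twice that of the preceding successful run. The values $\rho_I$ of all modules sum to at most $cmJT$. The unsuccessful runs thus contribute at least $-44(U-1)-1$, and (10) becomes
$$\mathcal R_d(z)+U\le R_0+3.\tag{11}$$
Since $U\ge1$, this proves the regret bound. Since $\mathcal R_d(z)\ge-T$ and $R_0\le2(T+1)$, it also gives $U\le6T$.

*Step 3: counting runs.* Call a success *capped* if it fails to double the weight. Weights lie in $[\lambda_0,6T]$. Apart from capped successes, a module therefore has at most
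$$Q=1+\log_2(6T/\lambda_0)=O(\beta)$$
runs.

Suppose a capped success raises $U$ from $U'$ to $U''$. Then $\lambda>U''/(2H)$, so
$$\ln\frac{U''}{U'}\ge\frac{\lambda\rho}{U''}>\frac{\rho}{2H}.$$
The values $\rho$ of all capped successes thus sum to at most $2H\ln(6T)$.

*Step 4: calm intervals.* Fix $i$. Call a dyadic interval $I$ *calm* if $\beta\Delta_i(I)\le2\rho_I$. By (2), the module of a calm interval is never retired, so its runs cover $I$. Again by (2), each of these runs has clipped violation at most $Z+14\rho_I\le68\rho_I$. For any family $\mathcal D$ of disjoint calm intervals, Step 3 gives
$$\sum_{I\in\mathcal D}\mathcal C_i(I)\le68Q\sum_{I\in\mathcal D}\rho_I+136H\ln(6T).\tag{12}$$

*Step 5: arbitrary intervals.* Partition $I\in\mathcal P$ into its maximal dyadic subintervals. At most $|I|/L$ of them have length $L$, and at most two have any given smaller length. Their values $\rho$ sum to at most $c(|I|/\sqrt L+7\sqrt{|I|})$.

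Now repeatedly halve every piece that is not calm. This terminates because single rounds are calm. When $I'$ is halved, its two halves have total $\rho$ equal to $\sqrt2\rho_{I'}\le\beta\Delta_i(I')$. The halved intervals of any one length are disjoint. The final calm pieces of $I$ therefore have total $\rho$ at most
$$c\big(|I|/\sqrt L+7\sqrt{|I|}\big)+J\beta\Delta_i(I).$$

The choice of $L$ gives
$$LV\le V^{1/3}T^{2/3},\qquad\sum_{I\in\mathcal P}\frac{|I|}{\sqrt L}\le\sqrt2\Big(\sum_{I\in\mathcal P}\sqrt{|I|}+V^{1/3}T^{2/3}\Big).$$
Substituting in (12) and using $c,J,Q=O(\beta)$ proves (7). ∎

### 5.2 Strongly Convex Case

Curvature of the losses improves the static regret without affecting the violation. Only the step size changes.

**Theorem 2.** *Let $V=0$, and let each $f_t$ be $\kappa$-strongly convex with $\kappa\ge1/T$. Run Algorithm 2 with*
$$\eta_t=\frac1{\kappa t+\sqrt{G_t}},\qquad G_t=\sum_{k\le t}\|\psi_k\|^2 .$$
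*Then Theorem 1 holds with the regret bound replaced by $\frac{1+\ln T}{2\kappa}+2$.*

The proof is in the Appendix.

## 6 A Lower Bound

Take $m=1$. Consider all instances of Section 3, over all sets $\mathcal B$, in which $\mathcal Z(V,M)$ is nonempty and the total loosening is at most $W$. The *risk* of a possibly randomized algorithm on an instance is
$$\max\Big\{\mathbb E\sup_{z\in\mathcal Z(V,M)}\mathcal R_d(z),\ \ \mathbb E\,\mathcal C\Big\}.$$

**Theorem 3.** *Let $V,M,W\in[0,T]$ and $\Phi=\sqrt T+M+(V+W)^{1/3}T^{2/3}$. The minimax risk is $O(\Phi\log^3T)$ and $\Omega(\Phi/\log^3T)$. The lower bound holds for oblivious adversaries, even if the algorithm knows $V$, $M$ and $W$.*

*Proof.* For the upper bound, use Theorem 1 and Corollary 1 with $\delta=1/T$, together with $\sqrt{TV}\le V^{1/3}T^{2/3}$. For the lower bound we treat the terms separately, using random instances. TV denotes total variation distance.

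**(a) Infeasible rounds, with $V=W=0$.** Let $g_t\equiv1$ in the last $\lfloor M\rfloor$ rounds and $g_t\equiv0$ before them. Every algorithm has $\mathcal C=\lfloor M\rfloor$.

**(b) Loosening, with $V=M=0$.** Fix an integer $S\in[1,T]$ and cut the horizon into blocks of length $n=\lceil T/S\rceil$. Put $\epsilon=1/(10\sqrt n)$ and $k=\lceil\log_5(8T)\rceil$. Define
$$x_j=-\epsilon\cos(j\pi/k)\quad(0\le j\le k),\qquad\omega_0=\omega_k=1/k,\qquad\omega_j=2/k\quad(0<j<k).$$
For $0\le l<k$,
$$\sum_{j=0}^k(-1)^j\omega_j\cos(lj\pi/k)=\frac1k\sum_{j=0}^{2k-1}\cos\big((l+k)j\pi/k\big)=0.$$
The Chebyshev polynomials of degree below $k$ span all polynomials of degree below $k$, and $\sum_j\omega_j=2$. So the weights on the even nodes and on the odd nodes are probability distributions, $\pi_e$ and $\pi_o$, with equal moments of every order below $k$.

Let $\mathcal B=[x_0,x_1]$, $f_t(\theta)=-\theta$ and $g_t(\theta)=\theta-q_t$. The number $q_t$ is constant on each block. The block values are independent, and they are drawn either all from $\pi_e$ or all from $\pi_o$. The feedback is $d_t=1$ and $y_t=\theta_t-\xi_t/2$, where the $\xi_t\in\{\pm1\}$ are conditionally independent with mean $2q_t$. The point $x_0$ is always feasible. Under $\pi_o$, so is $x_1$.

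Given its value $q$, a block has density $\prod_t(1+2q\xi_t)$ with respect to uniform signs. Expand this density in the orthonormal monomials of the $\xi_t$. The two mixtures have squared $L^2$ distance at most
$$4\sum_{l\ge k}\binom nl(2\epsilon)^{2l}\le5\cdot25^{-k}.$$
Their TV is thus at most $2\cdot5^{-k}\le1/(4T)$ per block, and at most $1/4$ over all completed blocks. For every $q$, the current block is within TV $\frac12\sqrt{e^{1/25}-1}\le1/8$ of uniform.

Now compare the history before round $t$ under $\pi_o$ with the history under $\pi_e$ conditioned on $q_t=x_0$. Their TV is at most $1/2$. Consequently
$$\mathbb E_o[x_1-\theta_t]+\mathbb E_e[\theta_t-x_0\mid q_t=x_0]\ge\frac{x_1-x_0}2\ge\frac\epsilon{k^2}.$$
Since $\pi_e(x_0)=1/k$, summing over $t$ gives
$$\mathbb E_o\,\mathcal R_d(x_1)+k\,\mathbb E_e\,\mathcal C\ge T\epsilon/k^2 .$$
The risk is therefore $\Omega(\sqrt{ST}/\log^3T)$ on some instance with at most $S$ constant pieces.

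For $S=1$ there is no loosening, which gives the term $\sqrt T$. In general the total loosening is at most $2\epsilon S\le S^{3/2}/\sqrt T$. If $W\ge T^{-1/2}$, the choice $S=\lfloor W^{2/3}T^{1/3}\rfloor$ gives the term $W^{1/3}T^{2/3}$. For smaller $W$, that term is below $\sqrt T$.

**(c) A moving comparator, with $M=W=0$ and $V>0$.** Put $n=\lceil(2T/V)^{2/3}\rceil$ and $\epsilon=1/(4\sqrt n)$. Cut the horizon into blocks of length $n$, and group the blocks into phases of $\lfloor2\sqrt n\rfloor$ blocks. In block $b=0,1,\dots$ of a phase, let
$$q_t=\tfrac14+\epsilon(b+s),$$
where $s$ is a fresh fair bit for each block. Within a phase, $q_t$ is nondecreasing and lies in $[1/4,3/4]$.

Let $\mathcal B$ consist of the points $(u,v)$ with $u\in\mathbb R_+^T$, $\sum_lu_l=1/2$ and $v\in[-1/2,0]$. Its diameter is below 1. In phase $j$ use
$$f_t(u,v)=-\tfrac12(v+u_j),\qquad g_t(u,v)=\tfrac12\Big(v+\sum_{l<j}[u_l-\tfrac14]_++q_t[u_j-\tfrac14]_+\Big).$$
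This constraint is tightening. The feedback is the value and subgradient obtained by replacing $q_t$ with a fresh Bernoulli$(q_t)$ variable. At most one $u_l$ exceeds $1/4$, so the feedback is bounded as required.

The comparator $z_t=(e_j/2,-q_t/4)$ is feasible, where $e_j$ is the $j$th unit vector. It moves at most $\epsilon/2$ between blocks of a phase and at most 1 between phases. Its path length is at most $2T/n^{3/2}\le V$.

For $\theta_t=(u,v)$, put $w=1/2-u_j\ge0$, $\hat q_t=3w-4v$ and $x=(q_t-\hat q_t)/4$. Then
$$2\big(f_t(\theta_t)-f_t(z_t)\big)=-x+w/4\ge-x,\qquad2g_t(\theta_t)\ge v+q_t/4-q_tw\ge x .$$
Hence
$$f_t(\theta_t)-f_t(z_t)+2[g_t(\theta_t)]_+\ge|x|/2=|q_t-\hat q_t|/8.$$

Condition on the bits of all other blocks. The two possible laws of the history have Kullback–Leibler divergence at most $n\epsilon^2/(3/16)=1/3$. By Pinsker's inequality their TV is below $1/2$. So $\mathbb E|q_t-\hat q_t|\ge\epsilon/4$, and
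$$\mathbb E\,\mathcal R_d(z)+2\,\mathbb E\,\mathcal C\ge T\epsilon/32=\Omega(V^{1/3}T^{2/3}).$$

The largest of the bounds in (a)–(c) is $\Omega(\Phi/\log^3T)$. ∎

Part (b) also shows that case 2 of Corollary 1 is tight up to logarithms.

Part (c) shows that satisfying a constraint can be easier than learning it. On the instances built for $V=1$, every online estimate of $q_t$ has expected total error $\Omega(T^{2/3})$. These instances are tightening and have a fixed feasible point. Run against fixed comparators, Algorithm 2 has only $O(\sqrt T)$ regret and $\tilde O(\sqrt T)$ violation on them.

## 7 Relation with Previous Results

In the model of [3], the learner observes $g_i(\cdot\,;\omega_t)$ for i.i.d. samples $\omega_t$, and the constraint is $\bar g_i=\mathbb E\,g_i(\cdot\,;\omega)$. This is case 1 of Corollary 1 with $V=M=0$. It gives the extension asked for in [1, Section 5.3].

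**Proposition 1.** *If some point satisfies all the constraints $\bar g_i\le0$, then with probability at least $1-\delta$ the static regret of Algorithm 2 is at most $2\sqrt{T+1}+2$, and every $i$ and every interval $I$ satisfy*
$$\sum_{t\in I}\big([\bar g_i(\theta_t)]_+\big)^2\le\sum_{t\in I}[\bar g_i(\theta_t)]_+\le C\beta^3\sqrt{|I|}.$$

For exact feedback, [1, Section 5.5] obtains regret $O(\sqrt{T(1+V+M)})$ and clipped violation $O(T^{3/4}(1+V+M)^{1/4})$, with $M=T-K$. In that setting we can use the usual clipped penalty, as in [5, 7], and both bounds improve.

**Proposition 2.** *Suppose the feedback is exact and $\mathcal Z(V,M)$ is nonempty. For arbitrary constraint sequences, a variant of Algorithm 2 has*
$$\mathcal R_d(z)=O\big(\sqrt{T(1+V)}\big)\ \text{ on }\mathcal Z(V,M),\qquad\mathcal C_i=\tilde O\big(m\big(M+\sqrt{T(1+V)}\big)\big).$$

*Proof.* Use $p_t=\ell_t$ if $y_t>0$, and $p_t=0$ otherwise. Let $L$ be the largest power of two not exceeding $\max\{1,T/(1+V)\}$, and set $H=1+mJ(M+4V\sqrt L)$. The score of a run now equals its clipped violation, so no module retires. Also $p_t(z_t)\le[g_t(z_t)]_+$, so the term $3cLV$ disappears from (10). Thus (11) holds, and (12) holds for all disjoint dyadic intervals. A partition of the horizon into maximal dyadic intervals gives $\mathcal C_i=\tilde O(T/\sqrt L+H)$. ∎

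## 8 Conclusion

We have determined, up to logarithms, the minimax rate for dynamic regret and clipped violation under noisy and changing constraints. The rate depends on the movement and infeasibility of the comparator and on the loosening of the constraints. It does not depend on tightening or on the dimension.

Some questions remain. The logarithmic factors and the dependence on $m$ are not optimized. As in [1], the comparator budgets $V$ and $M$ are inputs. Finally, our lower bound for $V$ uses a constraint that tightens, and we do not know the optimal dependence on $V$ when the constraint is exactly fixed.

## Appendix: Proofs

**Proof of Lemma 2.** We use two tail bounds for a sum of $k$ martingale differences.

- If each difference lies in a predictable real interval of length 4, the sum exceeds $u$ in absolute value with probability at most $2e^{-u^2/(8k)}$ (Azuma–Hoeffding).
- If each difference is a Hilbert space vector of norm at most 2, the same bound holds for the norm of the sum [15, Theorem 3.5].

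At $u=c\sqrt k$, both bounds equal $2e^{-\beta}$.

Fix $x_*\in\mathcal B$ and a constraint. The second bound applies to $\nabla\nu_t$. The first applies to $\nu_t(x_*)$, because $\ell_t(x_*)\in[-2,2]$.

For each of the $J$ dyadic lengths, define $X_t$ from the active run of that length, and set $X_t=0$ if there is none. Both $\alpha_t$ and $a_{t+1}$ are determined before the feedback of round $t$. So $X_t$ is a martingale difference with conditional range at most 2, and the first bound applies to it.

A union bound over all constraints, sequences and intervals gives failure probability at most $2m(J+2)T^2e^{-\beta}\le\delta$. Outside that event, the first and third inequalities of (1) hold. The second follows from $\nu_t(x)=\nu_t(x_*)+\nabla\nu_t^\top(x-x_*)$ and $\|x-x_*\|\le1$. ∎

**Proof of Theorem 2.** Sum (8) for a fixed comparator $z$, with $1/\eta_0=0$. The distance terms contribute at most
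$$\frac12\sum_t\Big(\frac1{\eta_t}-\frac1{\eta_{t-1}}\Big)\|\theta_t-z\|^2\le\frac\kappa2\sum_t\|\theta_t-z\|^2+\frac12\sqrt{G_T}.$$
By Cauchy–Schwarz, with $0/0=0$,
$$\eta_t\|h_t\|^2\le\frac{(1+\|\psi_t\|)^2}{\kappa t+\sqrt{G_t}}\le\frac1{\kappa t}+\frac{\|\psi_t\|^2}{\sqrt{G_t}}.$$
Strong convexity cancels the sum of squared distances. Hence
$$\mathcal R_d(z)+\sum_t\psi_t^\top(\theta_t-z)\le\frac{1+\ln T}{2\kappa}+\frac32\sqrt{G_T}.$$
The last term is at most $6Y\le3\Sigma$. So (10) and (11) hold with $R_0=(1+\ln T)/(2\kappa)$. As $\kappa\ge1/T$, they give $U\le6T^2$. Steps 3–5 then apply with $6T^2$ in place of $6T$. ∎
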